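# A Vanishing Bias in the Weights Can Change the Power Law of Spike Flow Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Piękniewski and Schreiber argued that their spike flow network follows a winner-take-all dynamics, which yields the degree exponent $\gamma=2$, and that this should be insensitive to the law of the weights. We construct examples that limit such universality. We keep their dynamics on $N$ neurons, with unbounded capacities, fixed temperature and equal initial charges, and give the Gaussian weights a small positive mean measured by a parameter $a\in(0,1)$. The ground state still puts all charge on one neuron. Yet for independent weights of mean $a\sqrt{2\log N/N}$ with $0.854\le a<1$, the network freezes elsewhere, and its large in-degrees follow a power law with exponent $\gamma=1+1/(2a)$. We prove this up to constant factors, for ranks between a power of $\log N$ and $e^{\sqrt{\log N}}$. If adjacent weights have a positive correlation of size $N^{-o(1)}$, the same holds for all $1/2<a<1$, whereas for $0<a<1/2$ the winner takes all and the largest in-degrees have exponent $2$.

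*Key words:* Scale-free graph, spike flow model, winner-take-all dynamics, universality, metastability

## 1. Introduction

Power laws in networks are most often explained by growth and preferential attachment (Albert and Barabási, 2002). A mechanism requiring neither was proposed by Piękniewski and Schreiber (2008). Their neurons exchange units of charge under a Metropolis dynamics with independent standard Gaussian weights, and the *spike flow graph* records the transfers. They argued that the charge climbs a fixed ranking of the neurons until the best one holds all of it. The neuron of rank $k$ then sees a fraction $1/k$ of the charge, which gives the exponent $\gamma=2$. They expected this winner-take-all description to extend to weights that are neither Gaussian nor i.i.d.

Later work built on the same description. Schreiber (2008) took the winner-take-all process as a definition and determined the spectra of its graphs. Piersa et al. (2010) added geometry and again obtained the exponent $2$. The argument for this exponent uses only the ranking, so one might expect it to apply whenever the ground state is a single winner.

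In this paper we show that it need not. We add to the weights a positive mean, as in the spin glass of Sherrington and Kirkpatrick (1975), too small to alter the ground state. The bias binds each neuron to the common initial level. A neuron of rank $k$ can then extract charge only from a set of weakly bound neurons, of some size $V_k$, and its in-degree is at most of order $V_k/k$. We prove that this is also the order of the $k$-th largest in-degree. Since $V_k$ itself decays like a power of $k$, the exponent changes.

The results concern the actual Metropolis dynamics, started from equal charges, and the upper tail of the in-degree sequence of the frozen graph. In terms of the normalized bias $a$ defined in Section 2, they are as follows.

- For i.i.d. Gaussian weights and $(2+\sqrt2)/4<a<1$, the exponent is $1+1/(2a)$. Every value in $(3/2,\,3-\sqrt2)$ thus occurs with a mean of order $\sqrt{\log N/N}$.
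- If weights sharing a neuron have a positive correlation of size $N^{-o(1)}$, the exponent is $\min\{2,\,1+1/(2a)\}$ for every $a\in(0,1)$ other than $1/2$. In this family, $a=1/2$ is the exact limit of validity of the exponent $2$.

Section 2 defines the model. Section 3 identifies the ground state and collects estimates on the dynamics. Sections 4 and 5 derive the new power law and show that the graph freezes, which gives Theorem 1. Section 6 treats weak bias and gives Theorem 2, and Section 7 states what remains open.

## 2. Basic model

There are $N$ neurons with charges $\sigma_i\in\{0,1,2,\dots\}$ and symmetric weights $w_{ij}$, with $w_{ii}=0$. The energy is

$$\mathcal H(\sigma)=\sum_{i<j}w_{ij}|\sigma_i-\sigma_j|.\tag{1}$$

Each ordered pair $(i,j)$, $i\neq j$, with $\sigma_i>0$ proposes at rate one to transfer a unit charge from $i$ to $j$. The proposal is accepted with probability $\min(1,e^{-\beta\Delta\mathcal H})$. This is the chain of Piękniewski and Schreiber (2008), run at $N(N-1)$ steps per unit time.

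Initially $\sigma_i=m$ for all $i$, so the energy is $0$ and the total charge is $n=mN$. The integer $m\ge1$ and the inverse temperature $\beta\in(0,\infty)$ are fixed. The in-degree $D_i$ is the number of transfers into $i$, and $D_{:k}$ is the $k$-th largest in-degree.

With $\zeta_i$ and $\xi_{ij}=\xi_{ji}$ independent standard Gaussians, we take

$$w_{ij}=\mu+\sqrt\varrho\,(\zeta_i+\zeta_j)+\sqrt{1-2\varrho}\,\xi_{ij},\qquad \varrho=\varrho_N\in[0,1/2].\tag{2}$$

Each weight has law $\mathcal N(\mu,1)$, and weights sharing a neuron have correlation $\varrho$. We fix $a\in(0,1)$ and put

$$L=\sqrt{2\log N},\qquad s^2=(N-2)\bigl(1+(N-4)\varrho\bigr),\qquad \mu=\frac{aLs}{N-1}.\tag{3}$$

For $\varrho=0$ the weights are i.i.d. and $\mu\sim a\sqrt{2\log N/N}$. For $\varrho=1/\log^2N$, both $\mu$ and $\varrho$ tend to zero.

Assertions below hold with probability tending to one as $N\to\infty$, and once an assertion is established we work on the corresponding event. The positive constants $c,C$ may change from line to line. The symbol $\asymp$ hides constant factors and $\tilde O$ hides powers of $\log N$.

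The *support* of neuron $i$ is $S_i=-\sum_jw_{ij}$, and we set $x_i=S_i/s$. The supports have covariance matrix $s^2I+(1+3(N-2)\varrho)\mathbf 1\mathbf 1^T$. Hence $(x_i)$ has the law of $(Z_i-aL+Z_0)$, where $Z_1,\dots,Z_N$ are i.i.d. standard Gaussians and $Z_0$ is an independent centered Gaussian of variance $O(1/N)$. With $\bar\Phi$ the Gaussian tail function, define for real $k\in(0,N)$

$$U(y)=|\{i:x_i\ge y\}|,\qquad u(y)=N\bar\Phi(aL+y),\qquad u(y_k)=k,\qquad V_k=u(-y_k).\tag{4}$$

The hazard rate $\psi=-\bar\Phi'/\bar\Phi$ is increasing, and $z\le\psi(z)\le z+1/z$ for $z>0$. So for $y=O(L)$, shifting $y$ by $O(1/L)$ changes $u(y)$ by a bounded factor, and shifting it by $o(1/L)$ changes $u(y)$ by a factor $1+o(1)$. We use three properties of the weights.

- **(S1)** All $|w_{ij}|$ and $|x_i|$ are at most $3L$, and $x_{\max}:=\max_i x_i\le y_{1/\log N}$.
- **(S2)** Every interval with endpoints $y<y'\le\infty$ contains between $\frac12(u(y)-u(y'))-\log^2N$ and $2(u(y)-u(y'))+\log^2N$ of the $x_i$.
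- **(S3)** For a given $K$ with $\log^3N\le K\le\sqrt N$, the $K$ largest $x_i$ differ pairwise by at least $1/(K^2\log N)$.

The shift $Z_0$ changes the relevant densities only by a factor $1+o(1)$. Then (S1) is a union bound, and (S2) follows from Chernoff's bound for intervals with endpoints among $\pm\infty,y_1,\dots,y_{N-1}$. For (S3), the $K$ largest values exceed $y_{4K}$, and the expected number of pairs above $y_{4K}$ within distance $g$ is $O(K^2Lg)$. Note also that $x_{\max}=(1-a+o(1))L$.

## 3. Ground states and the onset of the dynamics

**Ground state.** Write $A_\ell=\{i:\sigma_i\ge\ell\}$ and $\operatorname{cut}(A)=\sum_{i\in A,\,j\notin A}w_{ij}$. Then $\mathcal H=\sum_{\ell\ge1}\operatorname{cut}(A_\ell)$ and $\sum_{\ell\ge1}|A_\ell|=n$. We claim that $\operatorname{cut}(A)>-|A|sx_{\max}$ for every nonempty $A$ except the singleton of the best supported neuron, for which equality holds.

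For $|A|\le N^{1/4}$ this follows from (S3) and the bound $\operatorname{cut}(A)\ge-\sum_{i\in A}S_i-3L|A|^2$. For $|A|=k$, the cut is Gaussian with mean $\mu k(N-k)$ and variance $k(N-k)(1+(N-2)\varrho)\le(1+o(1))ks^2$. A union bound gives, for all $A$ with $k\ge\log N$,

$$\frac{\operatorname{cut}(A)}{ks}\ge aL\,\frac{N-k}{N-1}-(1+o(1))\sqrt{2\log(e^2N/k)}.\tag{5}$$

The right side is at least $(a-\sqrt3/2-o(1))L$ for $N^{1/4}\le k\le N/\log N$, and at least $-o(L)$ for larger $k$. This proves the claim.

Define the *displaced charge*

$$h=\sum_i(\sigma_i-m)_+=\sum_i(m-\sigma_i)_+,$$

and let $\bar h(t)$ be its maximum up to time $t$. At most $(N+1)^{2h_0}$ configurations have $h\le h_0$.

Suppose $a>1/2$ and $h=\lceil N^\theta\rceil$ with $4a(1-a)<\theta<1$. The sets $A_\ell$ with $\ell>m$ have total size $h$, and so do the complements of the $A_\ell$ with $\ell\le m$. Apply (5) to those complements that are larger than $h/\log N$, and the claim to all the other sets. This gives

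$$\mathcal H\ge hsL\bigl(2a-1-\sqrt{1-\theta}-o(1)\bigr)\ge c\,hsL.$$

By reversibility, the chain is at $\sigma$ after any given number of steps with probability at most $e^{-\beta\mathcal H(\sigma)}$. Summing over configurations and steps yields the second part of the following statement.

**Proposition 1** *For $0<a<1$ and any $\varrho\in[0,1/2]$, with probability tending to one the unique ground state puts all charge on the best supported neuron. If $a>1/2$ and $4a(1-a)<\theta<1$, then with probability tending to one $h\le N^\theta$ up to time $e^{\sqrt N}$.*

**Slots and gains.** Regard neuron $i$ as a stack of slots $\ell=1,2,\dots$, of which the first $\sigma_i$ are filled. The *lower* slots $\ell\le m$ have *value* $-x_i$, and the *upper* slots $\ell>m$ have value $x_i$. An empty lower slot is a *hole*, and $(\sigma_i-m)_+$ is the *excess* of $i$.

The *source value* of a nonempty neuron is the value of its last filled slot. The *target value* of a neuron is the value of its first empty slot. The *gain* of a proposal is its target value minus its source value. With $e_i=\sigma_i-m$ we have the identity

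$$\mathcal H=-\sum_iS_i|e_i|-2\sum_{i<j}w_{ij}\bigl[\min(e_i^+,e_j^+)+\min(e_i^-,e_j^-)\bigr].\tag{6}$$

The second sum is $O(Lh^2)$, and one transfer changes it by $O(L(h+1))$. Fix $\kappa\in(0,1/10)$, put $\eta=N^{-\kappa}$, and take a positive integer $h^*\le sN^{-2\kappa+o(1)}$. The values of $\kappa$ and $h^*$ are chosen in Sections 4 and 6. Whenever $h\le h^*$,

$$\Bigl|\frac{\mathcal H}s+\sum_ix_i|e_i|\Bigr|\le\eta h,\qquad\Bigl|\frac{\Delta\mathcal H}s+\text{gain}\Bigr|\le\frac\eta2.\tag{7}$$

Except with probability $N^4e^{-\beta\log^2N}$, no transfer before time $N^2$ raises the energy by more than $\log^2N$. We omit such transfers from all counts and rates. Thus, while $h\le h^*$, proposals of gain at least $\eta$ are always accepted, and every transfer has gain greater than $-\eta$.

If $Y$ is a counting process and $\hat Y$ is its integrated rate, then $\exp(\lambda Y-(e^\lambda-1)\hat Y)$ is a supermartingale. Hence, except with probability $e^{-c\log^2N}$,

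$$|Y(t)-\hat Y(t)|\le\hat Y(t)/10+\log^2N\quad\text{for all }t.\tag{8}$$

We apply (8) to polynomially many processes.

**Dissipation.** Let $\mathcal D(t)$ be the sum of $(-\Delta\mathcal H-\log^2N)_+$ over the transfers up to time $t$. We bound it by reversing paths, as in the fluctuation relation of Crooks (1998).

A path from the initial state to $\sigma$ is $e^{-\beta\mathcal H(\sigma)}$ times as likely as its reversal, and reversal turns energy drops into rises. In one step from any state, $\exp\bigl(\beta(\Delta\mathcal H-\log^2N)_+\bigr)$ has expectation at most $1+e^{-\beta\log^2N}$. So after any given number of steps not exceeding $2N^4$,

$$\mathbb E\bigl[e^{\beta(\mathcal H+\mathcal D)};\ \text{the state is }\sigma\bigr]\le2.$$

For a given $h_0\ge1$, Markov's inequality and a union bound now give

$$\mathcal H(t)+\mathcal D(t)\le Ch_0\log N\quad\text{whenever }t\le N^2\text{ and }h(t)\le h_0.\tag{9}$$

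**Growth of the best neurons.** At level $m$, a well supported neuron gives charge away as readily as it accepts it. We show that a positive fraction of such neurons nevertheless grow.

Let $K\ge\log^3N$ satisfy $K=o(V_K)$ and $y_K\ge1$. For each $j$ with $x_j\ge y_K$ put $\nu_j=u(-x_j)$. While $h\le\min(h^*,\nu_j/50)$, property (S2) gives three bounds.

1. If $\sigma_j\ge m$, then $j$ receives transfers of gain at least $1/L$ from the neurons with $\sigma_i=m$ and $-x_j+1/L\le x_i<y_K$. Their number is at least $\nu_j/(2e)-2h-o(\nu_j)\ge\nu_j/10$.
2. If $\sigma_j=m$, then $j$ emits at rate at most $h+U(-x_j-\eta)\le3\nu_j$.
3. If $\sigma_j>m$, then $j$ emits at rate at most $h+U(x_j-\eta)\le\nu_j/20$.

Thin the first stream of transfers and add auxiliary points to the other two, so that the rates are exactly $\nu_j/10$, $3\nu_j$ and $\nu_j/20$. Use auxiliary points alone whenever the relevant conditions fail. No two of these streams jump together, even for different $j$. Counting processes with constant rates in a common filtration and no common jumps are independent Poisson processes (Watanabe's theorem; Brémaud, 1981, Chapter II).

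Call $j$ *good* if the earliest point of its three streams belongs to the first, and the first count exceeds the third ever after. These events are independent, each of probability $\frac{0.1}{3.15}\cdot\frac12$. While the bound on $h$ has held, a good neuron never emits at level $m$, and its excess is at least the first count minus the third. Chernoff's bound, (S2) and (8) give the following, with $p=1/400$.

**Lemma 1** *For all $k\in[\log^3N,K]$, at least $pk$ neurons with $x_j\ge y_k$ are good. Let $j$ be good, let $\log^3N/\nu_j\le t\le N^2$, and suppose $\bar h(t)\le\min(h^*,\nu_j/50)$. Then at time $t$ neuron $j$ has excess at least $\nu_jt/40$, and it has received at least that many transfers of gain at least $1/L$.*

## 4. Power law for spike-flow in-degrees under strong bias

In this section and the next we assume, for some fixed $\delta>0$,

$$\tfrac12<a<1,\qquad s\ge N^{4a(1-a)+\delta}.\tag{10}$$

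Put $V=V_1=N^{4a(1-a)+o(1)}$, $h^*=\lceil V\log^2N\rceil$ and $\kappa=\min\{\delta,a(1-a)\}/3$. Unless stated otherwise, times are at most $N^2$.

The quantile $z_k=aL+y_k$ satisfies $z_k^2=2\log(N/k)+O(\log\log N)$ for $1/\log^2N\le k\le\sqrt N$. In this range

$$\frac{dy_k}{d\log k}=-\frac1{\psi(z_k)},\qquad \frac{d\log V_k}{d\log k}=-\frac{\psi(2aL-z_k)}{\psi(z_k)}=-\Bigl(\frac{2aL}{z_k}-1\Bigr)+O(L^{-2}).\tag{11}$$

Choose $\varepsilon\in(0,\kappa/10]$ so small that, for $k\le N^{3\varepsilon}$, the second derivative in (11) lies in $[-\theta_+,-\theta_-]$ for constants $0<\theta_-<\theta_+<1$. Set $k_0=(\log N)^{10/(1-\theta_+)}$ and $k_1=k_0(\log N)^{2/\theta_-}$.

**Confinement.** Since $\sum e_i^+=\sum e_i^-=h$,

$$-\sum_ix_i|e_i|=\frac hL-\sum_i(x_i+y_k+1/L)\,e_i^--\sum_j(x_j-y_k)\,e_j^+.$$

Here $e_i^-\le m$. Also $\sum_i(x_i+y_k+1/L)_+=\int_{-y_k-1/L}^{x_{\max}}U(y)\,dy\le CV_k/L$, by (S2) and because the hazard rate on this range is at least $cL$. So (7) gives, for $h\le h^*$ and $1/\log N\le k\le N^{3\varepsilon}$,

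$$\frac{\mathcal H}s\ge\frac h{2L}-\frac{CV_k}L-\sum_j(x_j-y_k)_+\,e_j^+.\tag{12}$$

For $k=1/\log N$ the last sum vanishes and $V_k\le V\log N$. Hence $h=h^*$ forces $\mathcal H\ge sh^*/(3L)$, and (9) shows that $h$ never reaches $h^*$.

By (7) we have $\mathcal H\ge-7Lsh$, so (9) also gives $\mathcal D=\tilde O(sV)$. A transfer of gain at least $g\ge\eta$ adds at least $gs/3$ to $\mathcal D$. Therefore, by (8),

$$\int_0^{N^2}|\{\text{proposals of gain}\ge g\}|\,dt=\tilde O(V/g).\tag{13}$$

**The displaced charge.** Let $k_0\le k\le N^{3\varepsilon}$. A neuron with $x_j\ge y_k$ fills upper slots at rate at most $h+U(-x_j-\eta)\le h+3\nu_j$, where $\nu_j=u(-x_j)$. So its excess up to time $t$ is at most $2t(\bar h(t)+3\nu_j)+\log^2N$.

Group these neurons by the ranges $y_{k2^{-l}}\le x_j<y_{k2^{-l-1}}$, for $0\le l\le\log_2(k\log N)$. Group $l$ has at most $k2^{-l}+\log^2N$ members, each with $x_j-y_k\le C(l+1)/L$ and $\nu_j\le C2^{\theta_+l}V_k$. As $k\ge k_0$, summation gives

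$$\sum_j(x_j-y_k)_+\le\frac{Ck}L,\qquad\sum_j(x_j-y_k)_+\,\nu_j\le\frac{CkV_k}L.$$

By (9), $\mathcal H/s\le1/L$. Thus (12) yields $\bar h(t)\le CV_k+Ctk(\bar h(t)+V_k)$, and so

$$\bar h(c/k)\le CV_k.\tag{14}$$

Applying (14) with a large constant multiple of $k$ and using (11), we find a constant $c_0>0$ such that $t_k:=c_0/k$ satisfies $\bar h(t_k)\le V_k/50$ for all real $k\in[k_0,N^{2\varepsilon}]$. By Lemma 1 with $K=N^{2\varepsilon}$, at time $t_k$ at least $pk$ neurons have excess at least $V_kt_k/40$. Hence

$$h(t_k)\ge cV_k,\qquad\text{and}\qquad D_{:\lceil pk\rceil}\ge cV_k/k\ \text{ from time }t_k\text{ on}.\tag{15}$$

Lemma 1 also provides $cV_{k_0}$ transfers of gain at least $1/L$ by time $t_{k_0}$. By (9), $\mathcal H\le-csV_{k_0}/L$ from then on. Compare this with $\mathcal H\ge-7Lsh$, and with (12) for $k=k_1$, noting that $V_{k_1}\le V_{k_0}/\log^2N$. We obtain, for all $t\ge t_{k_0}$,

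$$h\ge cV_{k_0}/L^2,\quad\text{and some neuron with }x_j\ge y_{k_1}\text{ has excess}.\tag{16}$$

Now let $k_1\le k\le N^\varepsilon$. For $C$ large, a time $t\in[C/k,t_{k_0}]$ equals $t_{k'}$ with $k'/k$ small. So (11), (15) and (16) give

$$h(t)\ge4mV_k\quad\text{for all }t\ge C/k.\tag{17}$$

**Total activity.** For the upper bound on the in-degrees we must exclude neurons that relay much charge while storing little. Let $T$ be any fixed power of $\log N$.

Call a proposal *steep* if its gain is at least $\eta$, and *flat* if its gain lies in $[-2\eta,\eta)$. Let $\Lambda$ be the number of proposals of either kind. Define $y^*$ by $u(-y^*)=V\log^3N$, so that $y^*\ge x_{\max}+3/L$. Call neuron $i$ *active* if $x_i\ge-y^*-2\eta$. By (S2) there are $\tilde O(V)$ active neurons and $\tilde O(\eta V^2)$ flat proposals between them.

If a flat proposal involves an inactive neuron, then either its target is a hole of value $z>y^*$, or its source is an upper slot of value $-z<-y^*$. Fix this target or source. Its flat partners satisfy $|x_i+z|\le2\eta$, so there are at most $C\eta L\,u(-z)+\log^2N$ of them. Every neuron with $\sigma_i=m$ and $x_i\ge-z+\eta$ is a steep partner, and there are at least $u(-z)/3-2h^*\ge u(-z)/4$ of these. So the steep partners outnumber the flat ones. With (13), this gives

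$$\int_0^T\Lambda\,dt=\tilde O(V/\eta+\eta V^2)=\tilde O(\Omega^2),\qquad\Omega:=\sqrt\eta\,V.\tag{18}$$

By (8), the number of transfers up to time $T$ is also $\tilde O(\Omega^2)$.

**A single slot.** Let $r_y$ be the number of source values at most $y+\eta$, and $R_y$ the number of target values at least $y-\eta$. Then $(r_y-1)R_y\le\Lambda$. A slot of value $y$ is filled at rate at most $r_y$ and emptied at rate at most $R_y$. Each filling before time $T$, except the last, is of one of three kinds.

- It occurs while $r_y\le2\Omega$. By (8) there are $\tilde O(\Omega)$ such fillings.
- The next emptying occurs while $r_y\ge\Omega$. Then $R_y\le2\Lambda/\Omega$, so by (18) there are $\tilde O(\Omega)$ such emptyings.
- The count $r_y$ falls from above $2\Omega$ to below $\Omega$ before the next emptying. A transfer changes $r_y$ by at most $2$, so this takes at least $\Omega/2$ transfers and happens $\tilde O(\Omega)$ times.

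Hence the $m$ lower slots of any neuron contribute $\tilde O(\Omega)$ to its in-degree.

**Upper slots.** Let $k\in[k_1,N^\varepsilon]$ be an integer and let $x_j\le y_k$. The upper slots of $j$ are filled at total rate at most $r_{y_k}$.

When $h<4mV_k$ we have $r_{y_k}\le h+U(-y_k-\eta)\le CV_k$, and by (17) this lasts for time at most $C/k$. When $h\ge4mV_k$, at least $4V_k$ neurons have holes, and at most $3V_k$ of them have $x_i\ge-y_k$. Then $R_{y_k}\ge V_k$, so $r_{y_k}\le1+\Lambda/V_k$. Altogether, at time $T$,

$$D_j\le\frac{CV_k}k+\tilde O\Bigl(\frac{\Omega^2}{V_k}+\Omega\Bigr)\le\frac{CV_k}k,\tag{19}$$

where the last step uses $V\le kV_k$ and $k\le N^{\kappa/10}$. At most $3k$ neurons have $x_j>y_k$. So (15) and (19) show that, at time $T$, $D_{:k}\asymp V_k/k$ for $4k_1\le k\le N^\varepsilon$.

## 5. Freezing of the spike flow graph

It remains to show that the graph stops changing by time $T$, for a suitable power $T$ of $\log N$.

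**Reduction to one leader.** After time $t_{k_0}$, let the *leader* $\omega$ be the best supported neuron with excess. By (16), $x_\omega\ge y_{k_1}$. Put $\bar y=y_1/2$. Since $aL-\bar y\sim(3a-1)L/2$ and $(3a-1)/2>2a-1$, we have $U(-\bar y-1)\le VN^{-c}$. By (16), at least $V/\log^CN$ neurons therefore have holes of value above $\bar y+1$.

Call a configuration *simple* if only the leader has excess and all source values exceed $\bar y$. Any other configuration visited after $t_{k_0}$ has at least $V/\log^CN$ proposals of gain at least $1/\log^CN$. This is clear if some source value is at most $\bar y$.

Otherwise a second neuron $j$ has excess, and (S3) gives $x_j\le x_\omega-g$ with $g=1/\log^CN$. By (S2), at least $V/\log^CN$ neurons have $-x_i\in[x_\omega-2g/3,\,x_\omega-g/3]$, and none of them has excess. Each can either give to $\omega$ or receive from $j$ with gain at least $g/3$. By (13), a simple configuration is thus reached at a stopping time $\tau\le\log^CN$.

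We claim that after $\tau$ no charge is moved to a slot of value at most $\bar y/2$. As long as this holds, a neuron $i\ne\omega$ with $\sigma_i=m$ has $x_i<-\bar y/2$ and cannot acquire excess. So the leader keeps excess $h>0$, and its lower charges do not move.

Every other charge starts above $\bar y$ and loses less than $\eta$ in value per move. To reach $\bar y/2$, it must land at values at most $\bar y$ in at least $\bar y/(2\eta)$ consecutive moves. But from a value in $(\bar y/2,\bar y]$ it has at most $U(-\bar y)$ possible targets of that kind, against $V/\log^CN$ steep targets above $\bar y$. Each repeated landing thus has conditional probability at most $N^{-c}$, and a union bound over the $2N^4$ steps proves the claim.

The chain therefore stays in $\mathcal X_\omega=\{\sigma:h\le h^*,\ \sigma_i\le m\text{ for }i\ne\omega\}$. In the coordinates $q_i=m-\sigma_i$, $i\ne\omega$, identity (6) becomes

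$$\mathcal H=-\sum_i(S_i+S_\omega)q_i-2\sum_{i<j}w_{ij}\min(q_i,q_j).\tag{20}$$

Let $q^*$ minimize $\mathcal H$ on $\mathcal X_\omega$. By (12) it has $h<h^*$. Let $b_i$ be the least cost of changing $q_i^*$ by one. For inactive $i$, (7) gives $q_i^*=0$ and $b_i\ge s/L$.

**Isolation of the minimizer.** We use the idea of the isolation lemma (Mulmuley et al., 1987; Beier and Vöcking, 2006). Fix two indices $i\ne\omega$. Condition on $S_\omega$ and on the residuals of the regression of the weights on $(S_i,S_\omega)$.

The ratio $\operatorname{Cov}(w_{jl},S_i)/\operatorname{Var}S_i$ equals $-1/(N-1)$ if $i\in\{j,l\}$, and is $O(N^{-2})$ otherwise. The correlation of $S_i$ and $S_\omega$ is $O(1/N)$. So $w_{jl}$ is an affine function of $S_i$, with slope $-1/N+O(N^{-2})$ if $i\in\{j,l\}$ and $O(N^{-2})$ otherwise. By (1), the energy of a configuration in $\mathcal X_\omega$ has slope $-q_i+O(h^*/N)$.

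Let $f_l(S_i)$ be the least energy in $\mathcal X_\omega$ subject to $q_i=l$. For $l\ne l'$, the difference $f_l-f_{l'}$ is monotone with slope at least $1/2$ in modulus. The event $b_i\le v$ forces $|f_l-f_{l'}|\le v$ for some $l\ne l'$, which confines $S_i$ to a set of length $Cv$. For $|x_\omega|\le3L$, the conditional density of $S_i$ on the active range is $\tilde O(V/(Ns))$.

Thus, on the event that (S1) and (S2) hold, the expected number of pairs $(\omega,i)$ with $x_\omega\ge y_{k_1}$, $i$ active and $b_i\le v$ is $\tilde O(vV/s)\le vN^{-2\kappa}$. Markov's inequality at dyadic $v\in[1,N^2]$ gives, for every possible leader,

$$|\{i\text{ active}:b_i\le v\}|\le\eta v\quad\text{for all }v>0.\tag{21}$$

Since $\eta s/L>2h^*$, the $j$-th smallest of all the $b_i$ is at least $j/\eta$ for $j\le2h^*$. So for every set $B$ of $d\le2h^*$ coordinates,

$$\sum_{i\in B}b_i\ge\frac{d^2}{2\eta}.\tag{22}$$

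Suppose exactly $d$ coordinates of $q^*$ lie strictly between $0$ and $m$. For each of them, (20) shows that the costs of the steps $+1$ and $-1$ add up to at most $6Ld$. By (22), $d=0$. Hence every $q_i^*$ is $0$ or $m$.

**Convergence.** Let $q$ have $h<h^*$ and differ from $q^*$ in $d\ge1$ coordinates, which we call *misplaced*. Let $\Gamma$ be the sum of their $b_i$, so that $d^2\le2\eta\Gamma$. By (20), a step of any $q_i$ away from $q_i^*$ costs $b_i+O(Ld)$, and a step towards $q_i^*$ costs $-b_i+O(Ld)$. Hence $X=\mathcal H(q)-\mathcal H(q^*)$ satisfies $1\le\Gamma/2\le X\le2m\Gamma$.

Set $X=0$ once the chain hits $q^*$ or leaves $\mathcal X_\omega\cap\{h<h^*\}$. In bounding the drift of $X$ from above we may then ignore proposals that leave $\mathcal X_\omega$. The $d$ correcting transfers between the leader and the misplaced neurons show that the downhill part of the drift is at most $-\Gamma/2$.

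An uphill proposal contributes $\Delta\mathcal H\,e^{-\beta\Delta\mathcal H}\le1/\beta$. Those with $\Delta\mathcal H>\log^2N$ contribute $o(1)$ in total, and the rest are flat. The flat ones involving an inactive neuron have a hole as target. As in the proof of (18), they are outnumbered by steep proposals into the same holes, each of which contributes at most $-\eta s/2$.

Consider the remaining uphill proposals, which join active neurons. If every changed coordinate steps towards $q^*$, there are at most $(d+1)^2$ choices. If every changed coordinate steps away, each has $b_j\le CLd+\log^2N$, and (21) leaves $O(d^2)$ choices. If a misplaced $i$ steps towards $q^*$ and $j$ steps away, then $b_j\le b_i+CLd+\log^2N$, and (21) leaves $O(\eta\Gamma+d^2)$ choices. The total is $O(\eta\Gamma)$.

The drift of $X$ is therefore at most $-\Gamma/4\le-X/(8m)$. Since $X\le N^3$, the chain reaches $q^*$ by time $\tau+\log^2N$.

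From $q^*$, a transfer within $\mathcal X_\omega$ costs at least $1/\eta-O(L)$ by (22). Any other transfer goes from a value above $\bar y/2$ to a negative value, and costs at least $s$. As $\varepsilon<\kappa$, no transfer occurs before time $\exp(N^\varepsilon)$.

Finally, integrating (11) gives $V_k\asymp Vk^{1-2a}$ for $1\le k\le e^{\sqrt{\log N}}$. This completes the proof of our main result.

**Theorem 1** *Let the weights be given by (2) and (3), let every neuron start with charge $m$, and assume (10). There are constants $C,\varepsilon>0$ such that the following holds with probability tending to one. No transfer occurs between times $\log^CN$ and $\exp(N^\varepsilon)$, the displaced charge in this period is $N^{4a(1-a)+o(1)}$, and the frozen spike flow graph satisfies*

$$D_{:k}\asymp V_k/k\qquad\text{for }\log^CN\le k\le N^\varepsilon.$$

*In particular $D_{:k}\asymp V_1k^{-2a}$ for $\log^CN\le k\le e^{\sqrt{\log N}}$, so the in-degrees of these ranks follow a power law with exponent*

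$$\gamma=1+\frac1{2a}.$$

Condition (10) holds for i.i.d. weights when $(2+\sqrt2)/4<a<1$. It holds for all $a\in(1/2,1)$ when $\varrho\ge N^{-o(1)}$.

## 6. Winner-take-all dynamics under weak bias

We now show that the bound $a>1/2$ cannot be lowered. Assume $0<a<1/2$ and $\varrho\ge N^{-o(1)}$, so that $s=N^{1-o(1)}$. Put

$$\alpha=\frac{1-2a}4,\qquad\kappa=\frac{\min(a,\alpha)^2}{200},\qquad h^*=\lceil N^{1-2\kappa}\rceil,\qquad K=N^{8\kappa}.$$

Then $y_K\ge(a+2\alpha)L$ and $V_K\sim N$.

While $h\le h^*$, a transfer that increases $h$ has gain $x_i+x_j>-\eta$. Such transfers occur at rate at most $2NU(-\eta)\le N^{2-a^2+o(1)}$. So $\bar h(t_0)\le h^*$ for $t_0=N^{-1+3\kappa}$. Lemma 1 gives $pK$ neurons with $x_j\ge y_K$ and $\sigma_j(t_0)\ge N^{3\kappa}/50$, which we call *hubs*.

From now on $h$ may be large, so we use exact energy differences. Filling slot $\ell$ of neuron $i$ lowers the energy by $s$ times the *field*

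$$F_{i,\ell}=\frac1s\Bigl(\sum_{j\in A_\ell}w_{ij}-\sum_{j\notin A_\ell}w_{ij}\Bigr)=x_i+O(L|A_\ell|/s).\tag{23}$$

For a transfer, $-\Delta\mathcal H/s$ is the target field minus the source field, up to $O(L/s)$. Let $M$ be the number of nonempty neurons. If $\ell\ge N^{2\kappa}$ or $M\le N^{1-2\kappa}$, then $|F_{i,\ell}-x_i|\le\eta$. In general, with $\chi$ the $\pm1$ indicator of $A_\ell$ and $\xi_{ii}=0$, (2) gives

$$F_{i,\ell}\le aL+(1+o(1))|\zeta_i|+2+|(\xi\chi)_i|/s.$$

The matrix $\xi$ has norm at most $3\sqrt N$ (Anderson et al., 2010). So for each $\ell$, the last term exceeds $1$ for at most $9N^2/s^2=N^{o(1)}$ neurons. Also $|\zeta_i|>\alpha L$ for at most $N^{1-\alpha^2+o(1)}$ neurons. Hence the number of neurons having any field above $y_K-2/L$ is always $o(N^{1-2\kappa})$, and it is $O(K)$ when $M\le N^{1-2\kappa}$. In both cases it is at most $M/10+CK$.

Call a transfer *large* if it lowers the energy by at least $s/L$. By (9) with $h_0=n$ and Proposition 1, there are $\tilde O(N)$ large transfers. A hub with charge at least $N^{2\kappa}$ receives large transfers at rate at least $0.9M-CK$, and emits at rate at most $0.1M+CK$. Put $I(t)=\int_0^tM$. Until the charge of the hub falls below $N^{2\kappa}$, (8) gives

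$$\sigma_j(t)\ge\sigma_j(t_0)+\tfrac12\bigl(I(t)-I(t_0)\bigr)-CKt-2\log^2N.\tag{24}$$

Every in-degree is at most $2I+\log^2N$. So $I'=M\ge n/(2I+2\log^2N)$, which gives $I(t)\ge\sqrt{nt}-\log^2N$. Put $T_1=N^{1-17\kappa}$. For $t\le1/K$ the term $CKt$ is bounded, and for $1/K\le t\le T_1$ we have $Kt+I(t_0)=o(I(t))$. By (24), all hubs stay above $N^{2\kappa}$ until $T_1$.

The hubs thus receive at least $pKI(T_1)/2$ large transfers, so $I(T_1)=\tilde O(N^{1-8\kappa})$. The same bound holds for every in-degree at time $T_1$.

Let $K'=\lceil N^{18\kappa}\rceil$. Before $T_1$, the time spent with $M>N^{1-2\kappa}$ is $o(1)$. If $M\le N^{1-2\kappa}$ and some neuron outside the $K'$ best is nonempty, then large transfers occur at rate at least $cK'$, by (S2) and (23). This lasts for time $\tilde O(N/K')=o(T_1)$. So at some stopping time $\tau\le T_1$ all charge lies on the $K'$ best neurons.

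In such configurations the error in (23) is $N^{-1+18\kappa+o(1)}$, while by (S3) the $K'+1$ largest $x_i$ are at least $N^{-37\kappa}$ apart. Every proposal towards a better neuron is accepted. Every other proposal costs at least $\sqrt N$, and none is accepted before time $\exp(N^\kappa)$. The ground state is reached after at most $nK'$ further transfers, hence before time $N^2$.

After $\tau$, then, the dynamics is the winner-take-all process of Piękniewski and Schreiber (2008), and their computation applies. The charges follow independent paths, each jump going to a uniformly chosen better neuron. A charge starting at a rank worse than $k$ visits rank $k$ with probability $1/k$, since its first position among the $k$ best is uniform. At time $\tau$ the $N^\kappa$ best neurons hold $o(n)$ charge, and all in-degrees are $\tilde O(N^{1-8\kappa})$. Chernoff's bound gives the following.

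**Theorem 2** *Let the weights be given by (2) and (3) with $0<a<1/2$ and $\varrho\ge N^{-o(1)}$, and let every neuron start with charge $m$. There is $\varepsilon>0$ such that, with probability tending to one, the network reaches its ground state by time $N^2$ and stays there until time $\exp(N^\varepsilon)$. The frozen graph satisfies $D_{:k}=(1+o(1))\,n/k$ uniformly for $k\le N^\varepsilon$, so these in-degrees have exponent $\gamma=2$.*

## 7. Conclusions

A single-winner ground state does not imply winner-take-all dynamics, and it does not determine the exponent of the spike flow graph. A universality theorem for networks started from equal charges must exclude certain i.i.d. Gaussian weights whose mean is only of order $\sqrt{\log N/N}$. With $\varrho=1/\log^2N$, every exponent in $(3/2,2]$ occurs for weights whose finite-dimensional laws converge to those of the original model, and the exponent leaves the value $2$ exactly at $a=1/2$. The upper tail remains a power law in these examples, which agrees with the broader expectation of Piękniewski and Schreiber (2008). Nothing here contradicts their claim for centered weights.

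For i.i.d. weights our description is incomplete. Proposition 1 shows that, for every $a\in(1/2,1)$, the winner fails to collect the charge by time $e^{\sqrt N}$. But we have determined the degrees only for $a>(2+\sqrt2)/4$, because (7) controls the interactions only when fewer than about $\sqrt N$ charges are displaced. We conjecture that $\gamma=\min\{2,1+1/(2a)\}$ for i.i.d. weights and all $a\in(0,1)$. The critical case $a=1/2$ and the law of the small in-degrees also remain open.
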